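# Limits of second-order optimality conditions in terms of ε–δ derivatives for inequality constrained problems with $C^1$ data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a better choice of generalized derivative can close the gap between necessary and sufficient second-order conditions for problems with $C^1$ data. We admit every local construction which is applied to a single function and is defined by a finite formula built from real constants, arithmetic, inequalities, the exponential and quantifiers over real numbers. We construct two problems in $\mathbf R^3$ with a common objective, one constraint each, and log-Lipschitz gradients, such that all these derivatives of the two constraints coincide at the origin. The origin is an isolated local minimizer of order two of the first problem and is not a local minimizer of the second. We also consider planar problems with semialgebraic $C^1$ data of degree at most $N$ and nonzero gradients, under the Mangasarian–Fromovitz condition. For a fixed number $k\ge2$ of free variables, the least quantifier depth of a derivative which recognizes their isolated minimizers of order two is $\log_2N+O(1)$.

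**Keywords** Nonsmooth optimization · Second-order isolated local minimizer · Generalized derivatives · O-minimal structures · Quantifier depth

## 1 Introduction

Second-order conditions for the problem

$$\text{Minimize } f_0(x)\ \text{ subject to }\ x\in X,\quad f_i(x)\le0,\quad i=1,\dots,m, \tag{P}$$

are usually obtained in two steps. A derivative of each function $f_i$ is computed, and then the derivatives are combined, for instance with Lagrange multipliers. Ginchev and Ivanov [9] obtained in this way sufficient conditions for an isolated local minimum of order two, assuming that the data are $C^{1,1}$ and twice directionally differentiable. They showed that these conditions fail for $C^1$ data [9, Example 4].

Ivanov [11] proposed to meet this difficulty by changing the derivative. With a derivative of Hadamard type he treated regular, Gâteaux differentiable, locally Lipschitz data, provided that the constraints are second-order Hadamard differentiable. Later results also carry additional hypotheses. Tuyen, Yao, Wen and Xiao [19] impose a further condition on the gradients. Liu, Xu and Zhang [14] obtain conditions without a gap under second-order regularity assumptions. The sufficient conditions of Benko and Mehlitz [2] are very general, but they need not be necessary. Isolated minimizers can also be characterized by treating the objective and the feasible set together [18], which abandons the separate differentiation of the data.

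The example in [9] defeats one particular derivative. It leaves open whether some other derivative would make the additional hypotheses unnecessary. We prove that no derivative with an ε–δ definition, in the sense of Definition 3 below, can do so.

- There is one pair of problems with log-Lipschitz gradients which defeats all ε–δ derivatives simultaneously (Theorem 3). Hence no condition on the objective and on the ε–δ derivatives of the constraint can both imply local minimality and hold at every isolated local minimizer of order two.
- Each single ε–δ derivative already fails on semialgebraic $C^{1,\alpha}$ data, for every $\alpha<1$ (Theorem 2).
- For planar semialgebraic $C^1$ data of degree at most $N$, with nonzero gradients and a constraint qualification, a suitable derivative exists. For a fixed number $k\ge2$ of free variables, its definition needs $\log_2N+O(1)$ nested quantifiers, and this many suffice (Theorems 4 and 5).

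The negative results follow from Theorem 1, whose idea is that a quantifier can at most double the number of function values to which a formula is sensitive. That theorem is a quantitative relative of the Peetre–Slovák theorem that regular local operators have finite order (see [16]). The use of gradients in lower bounds on information goes back to Abelson [1], and approximation at widely separated scales is an idea of Gabrielov and Vorobjov [8]. Inexpressibility and quantifier depth have been studied for other questions, such as parity, in the theory of constraint databases [7,13].

We now fix the terminology. The set $X\subset\mathbf R^n$ is open, the point under consideration is the origin, and $S$ is the feasible set.

**Definition 1** The point $0\in S$ is an isolated local minimizer of order two of (P) if for some $C>0$ we have $f_0(x)\ge f_0(0)+C\|x\|^2$ for all $x\in S$ near $0$.

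We call a set *elementary* if it is first-order definable, with real constants, in $(\mathbf R,+,\cdot,<,\exp)$. Semialgebraic sets are elementary. We call a set or function *definable* if it is definable in the larger structure $\mathbf R_{\rm an,exp}$, which also contains the restrictions of analytic functions to compact boxes. This structure is o-minimal [5]. We use cell decomposition, definable choice and the following standard facts [4,6].

- **(O1)** A definable subset of $\mathbf R$ is a finite union of points and intervals. A definable function of one variable is piecewise continuous and monotone. Every definable set is a finite Boolean combination of closed definable sets.
- **(O2)** A definable subset of $\mathbf R^l$ either has interior points, or has dimension less than $l$ and is nowhere dense and of measure zero. Almost all fibres over $\mathbf R^l$ of a nowhere dense definable subset of $\mathbf R^l\times\mathbf R$ are finite.
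- **(O3)** The *singular set* of a definable function is definable and nowhere dense. It consists of the points of the domain which have no neighbourhood where the function is defined and $C^1$.
- **(O4)** Definable injections preserve dimension, and $\dim(\overline A\setminus A)<\dim A$ for every nonempty definable set $A$.

**Arsenin–Kunugui theorem** [12, Theorem 18.18] *Let $Y$ be a Polish space and $A\subset Y\times\mathbf R$ a Borel set with σ-compact fibres over $Y$. Then the projection of $A$ on $Y$ is Borel.*

**Definition 2** Let $f$ be a symbol for a function $\mathbf R^n\to\mathbf R$. An *atomic formula* has the form
$$(w,f(\pi(w)))\in A,$$
where $w$ is a tuple of real variables, $\pi$ is a polynomial map and $A$ is an elementary set. *Formulas* are built from atomic ones by finitely many logical connectives and quantifiers over single real variables. The *depth* of a formula is the largest number of nested quantifiers in it.

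**Definition 3** Let $\Phi(f,p)$ be a formula of depth at most $q$ with free variables $p\in\mathbf R^k$, and put
$$Df=\{p\in\mathbf R^k\mid\Phi(f,p)\}.$$
We call $D$ an *ε–δ derivative of type $(k,q)$* if $Df=Dg$ whenever the $C^1$ functions $f$ and $g$ coincide near $0$.

Fix a semialgebraic $C^1$ function $\psi$ which equals $1$ near $0$ and vanishes for $\|x\|\ge1$, and put $\psi_\rho(x)=\psi(x/\rho)$. For a $C^1$ function $f$ defined only near $0$ we set $Df=D(\psi_\rho f)$ with small $\rho$.

No homogeneity or calculus rule is required in Definition 3. For example, the derivative of [11] is
$$f''_-(0,d)=\liminf_{(t,d')\to(+0,d)}2t^{-2}\big(f(td')-f(0)-tf^0(0,d)\big),$$
where $f^0$ is Clarke's derivative [3]. The inequality $f''_-(0,d)\ge s$ means that there are numbers $y_0=f(0)$ and $y_1=f^0(0,d)$ such that
$$\forall\varepsilon>0\ \exists\delta>0\ \forall t\in(0,\delta)\ \forall d'\ \big(\|d'-d\|<\delta\Rightarrow2(f(td')-y_0-ty_1)\ge(s-\varepsilon)t^2\big).$$
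The equality $y_1=f^0(0,d)$ is expanded in the same way. Thus the set of such pairs $(d,s)$ is an ε–δ derivative.

The same applies to Dini and parabolic derivatives, second subderivatives, coderivatives of the gradient, second-order tangent sets of $\{f\le0\}$ [17], and the generalized Hessian of [10]. Constructions which need integration, or quantification over integers or functions, lie outside Definition 3. So do derivatives of the Lagrange function, because they involve several data functions at once.

## 2 Parameters which a derivative cannot detect

Let $K\ge1$ and let $v\in C^K[0,1]$ satisfy $v(0)=\dots=v^{(K-1)}(0)=0$. Put
$$e(u)=(1,u,\dots,u^{K-1},v(u)),\qquad b=(a,c)\in\mathbf R^K\times\mathbf R .$$

**Definition 4** Let $X$ be an open ball centred at $0$. The $C^1$ functions $f_{a,c}=f_b:X\to\mathbf R$ form a *family of length $K$* if the following conditions hold.

- The map $(b,x)\mapsto f_b(x)$ is continuous and definable.
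- There are $v$ as above and $u:X\to[0,1]$, with $u(x)\to u(0)=0$ as $x\to0$, such that for every $x$ the value $f_b(x)$ depends on $b$ only through
$$\langle b,e(u(x))\rangle=\sum_{j=0}^{K-1}a_ju(x)^j+c\,v(u(x)).$$

**Theorem 1** (Undetectable parameter) *Let $D$ be an ε–δ derivative of type $(k,q)$, and let $f_{a,c}$ be a family of length $K\ge2^{q+k(k+2)}$. Then for almost every $a\in\mathbf R^K$ the set $Df_{a,c}$ does not depend on $c\in\mathbf R$.*

We need four lemmas. The first two are known properties of definable functions (compare [15] and [6], respectively), and we include short proofs. "Small $t$" always means sufficiently small positive $t$, with a threshold which may depend on the variables already fixed.

**Lemma 1** *Let $g$ be a definable $C^1$ function on an open set $B\subset\mathbf R^l$. Let $G$ be definable, and suppose that for every $z\in B$ the value $G(z,t)$ is defined for small $t$ and tends to $g(z)$ as $t\to+0$. Then for almost every $z\in B$ the function $G$ is $C^1$ near $(z,t)$ for small $t$, and $\nabla_zG(z,t)\to\nabla g(z)$.*

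*Proof* The first claim follows from (O2) and (O3). For the second we may take $g=0$. By (O1), the limit of $|\partial G/\partial z_i|$ as $t\to+0$ exists in $[0,+\infty]$ for almost all $z$. Suppose that it exceeds some $\gamma>0$ on a set of positive measure, hence on an open box.

For $z$ in this box, let $\tau(z)$ be the supremum of the numbers $\tau\le1$ such that, for all $t\in(0,\tau)$, the function $G$ is $C^1$ near $(z,t)$ and $|\partial G/\partial z_i(z,t)|>\gamma$. The function $\tau$ is positive and definable. By (O3) it has a positive lower bound on a smaller box. Take distinct points $z,z'$ of that box which differ only in the $i$th coordinate. The mean-value theorem gives $|G(z,t)-G(z',t)|\ge\gamma\|z-z'\|$ for small $t$. This contradicts $G\to0$. □

**Lemma 2** *For every definable $g:\mathbf R^l\times(0,\infty)\to(0,\infty)$ there is a continuous definable $\theta:(0,\infty)\to(0,\infty)$ such that, for each $z$, we have $\theta(t)\le g(z,t)$ for small $t$.*

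*Proof* By cell decomposition, $\mathbf R^l$ is a finite union of cells $Z$ such that $g$ is continuous on $\{z\in Z,\ 0<t<\rho(z)\}$ for some positive continuous definable $\rho$ on $Z$. It is enough to treat one cell and then take a minimum.

Let $\phi$ be a definable homeomorphism of $Z$ onto a Euclidean space. The sets
$$Z_t=\{z\in Z\mid\|\phi(z)\|\le1/t,\ \rho(z)\ge2t\}$$
are compact, and each $z\in Z$ belongs to $Z_t$ for small $t$. Hence $\theta(t)=\min(\{1\}\cup\{g(z,t)\mid z\in Z_t\})$ is positive, definable, and satisfies the required inequality. By (O1) it is continuous on some interval $(0,t_0]$. We redefine it as $\theta(t_0)$ for $t>t_0$. □

For $r\in(0,1]$, denote by $C_l(r)$ the closure of the set of linear combinations of $l$ vectors $e(u)$ with $u\in[0,r]$. These sets increase with $l$, are invariant under multiplication by real numbers, and satisfy $C_l(r)+C_l(r)\subset C_{2l}(r)$.

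In the next two lemmas $r$ is fixed. We say that a continuous definable function on $\mathbf R^{K+1}$ has *rank at most $l$* if its gradient belongs to $C_l(r)$ at every nonsingular point. It suffices to check this on a dense set of nonsingular points. The minimum or maximum of two functions of rank at most $l$ again has rank at most $l$, since on a dense open set it coincides locally with one of them.

**Lemma 3** *Let $G:\mathbf R^{K+1}\times[-R,R]\to\mathbf R$ be continuous and definable, and let $G(\cdot,y)$ have rank at most $l$ for every $y$. Then $H(b)=\max_{|y|\le R}G(b,y)$ has rank at most $2l$.*

*Proof* It is enough to find, in every open box $B$ on which $H$ is $C^1$, a point where $\nabla H\in C_{2l}(r)$. Choose a definable maximizer $y(b)$. After shrinking $B$, the function $y$ is $C^1$, and either it is a constant $\pm R$ or $|y|<R$ on $B$. In the first case $H=G(\cdot,\pm R)$ on $B$ and we are done.

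Consider the second case. For almost every $b\in B$ and small $t$, both points $(b,y(b)\pm t)$ are nonsingular for $G$, by (O2) and (O3). Denote by $\zeta_t^\pm\in C_l(r)$ and $s_t^\pm$ the values of $\nabla_bG$ and $\partial G/\partial y$ at these points. Lemma 1, applied to $G(b,y(b)\pm t)$, shows that for almost every $b\in B$
$$\zeta_t^\pm+s_t^\pm\nabla y(b)\to\nabla H(b)\quad\text{as }t\to+0. \tag{1}$$
Since $y(b)$ is a maximizer, (O1) gives $s_t^+\le0\le s_t^-$ for small $t$. Choose $\lambda_t\in[0,1]$ with $\lambda_ts_t^++(1-\lambda_t)s_t^-=0$. By (1),
$$\lambda_t\zeta_t^++(1-\lambda_t)\zeta_t^-\to\nabla H(b).$$
Therefore $\nabla H(b)\in C_{2l}(r)$. □

**Lemma 4** *Let $f_b(x)$ be continuous and definable on $\mathbf R^{K+1}\times\mathbf R^n$. Suppose that for each $x$ there is $u\in[0,r]$ such that $f_b(x)$ depends on $b$ only through $\langle b,e(u)\rangle$. Let $\Phi(f,w)$ be a formula of depth at most $q$, and let $1_\Phi(b,w)\in\{0,1\}$ be the truth value of $\Phi(f_b,w)$. Then there is a continuous definable function $F(b,w,t)$, $t>0$, with values in $[0,1]$, such that*

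(i) *for each $(b,w)$ we have $F(b,w,t)=1_\Phi(b,w)$ for small $t$;*

(ii) *for each $(w,t)$ the function $F(\cdot,w,t)$ has rank at most $2^q$.*

*Proof* We use induction on the formula.

$1^0$) Negation corresponds to $1-F$, and conjunction to the minimum. Both preserve the bound on the rank.

$2^0$) For an atomic formula we may assume, by $1^0$ and (O1), that $A$ is a nonempty closed definable set. Put
$$F(b,w,t)=\max\{0,\ 1-t^{-1}\operatorname{dist}((w,f_b(\pi(w))),A)\}.$$
Then (i) holds. For fixed $(w,t)$ this is a function of one linear form $\langle b,e(u)\rangle$, so its rank is at most $1$.

$3^0$) Let $\Phi=\exists y\,\Psi$, and let $F_\Psi$ correspond to $\Psi$, which has depth at most $q-1$. We use $F_\Psi$ at two scales:
$$H(b,w,t,s)=\max_{|y|\le1/t}\min\{F_\Psi(b,w,y,t),F_\Psi(b,w,y,s)\},\qquad\tilde H=\max\{0,2H-1\}.$$
These functions are continuous and definable. By Lemma 3 they have rank at most $2^q$ in $b$. We claim that for fixed $(b,w)$ and each small $t$,
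$$\tilde H(b,w,t,s)=1_\Phi(b,w)\quad\text{for small }s. \tag{2}$$

If $\Phi$ is true, then (2) follows from (i) at any $y$ for which $\Psi$ holds. Let $\Phi$ be false. Then
$$\tau(y)=\sup\{\tau\in(0,1]\mid F_\Psi(b,w,y,s)=0\text{ for all }s\in(0,\tau)\}$$
is a positive definable function on $\mathbf R$. It is continuous outside a finite set $Y$. Let $t<\tau(y)$ for all $y\in Y$. The compact set
$$Q=\{y\mid|y|\le1/t,\ F_\Psi(b,w,y,t)\ge1/2\}$$
does not meet $Y$, so $\tau\ge s_0$ on $Q$ for some $s_0>0$. For $s<s_0$, the minimum in the definition of $H$ is zero on $Q$ and less than $1/2$ outside $Q$. This proves (2).

Consider the numbers $s'\in(0,1]$ such that the equality in (2) holds for all $s\in(0,s']$. Let $g(b,w,t)$ be half their supremum, or $1$ if there are none. Take $\theta$ from Lemma 2 for this $g$. Then $F(b,w,t)=\tilde H(b,w,t,\theta(t))$ satisfies (i) and (ii). □

*Proof of Theorem 1* $1^0$) We show that there are numbers $\varepsilon(r)$, tending to $0$ as $r\to+0$, such that
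$$|\zeta''|\le\varepsilon(r)\|\zeta'\|\quad\text{for all }(\zeta',\zeta'')\in C_K(r)\subset\mathbf R^K\times\mathbf R. \tag{3}$$
Let $P(u)=\sum_{j<K}P_ju^j$ interpolate $v$ at distinct points $u_1,\dots,u_K\in[0,r]$. The divided differences in Newton's formula for $P$ have the form $v^{(j)}(\eta_j)/j!$ with $j<K$ and $\eta_j\in[0,r]$. Hence $\|(P_j)\|\le\varepsilon(r)$, where $\varepsilon(r)\to0$ does not depend on the points. If $(\zeta',\zeta'')=\sum_i\lambda_ie(u_i)$, then
$$\zeta''=\sum_i\lambda_iP(u_i)=\langle(P_j),\zeta'\rangle .$$
Passing to the closure gives (3).

$2^0$) Let $k=0$. Then $D$ is given by a formula $\Phi$ without free variables, and $K\ge2^q$. Denote by $E$ the definable set of those $(a,c)$ for which $\Phi$ holds for $\psi_\rho f_{a,c}$. By Definition 3, this set is the same for all $\rho$ less than the radius of $X$.

Suppose that the fibre $E_a$ differs from $\emptyset$ and $\mathbf R$ for all $a$ in a set of positive measure. Let $\xi(a)$ be the least boundary point of $E_a$. On at least one side of $\xi(a)$ the truth value differs from that at $\xi(a)$. By (O2) and (O3), there is an open box $B$ on which $\xi$ is $C^1$ and on which this side and the truth value at $\xi(a)$ can be taken constant. The two sides are treated alike, and we may replace $\Phi$ by its negation. So assume that for every $a\in B$
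$$(a,\xi(a))\notin E,\qquad(a,\xi(a)+s)\in E\ \text{ for small }s. \tag{4}$$

Fix $r\in(0,1]$, and take $\rho$ so small that $u(x)\le r$ for $\|x\|\le\rho$. Lemma 4, applied to $\psi_\rho f_b$, gives a function $F(a,c,t)$. For $a\in B$ and $\lambda\in(0,1)$ put
$$z(a,\lambda,t)=\min\{c\ge\xi(a)\mid F(a,c,t)=\lambda\},$$
whenever this set is nonempty. By (4), property (i) and the intermediate value theorem, $z(a,\lambda,t)$ is defined for small $t$ and tends to $\xi(a)$.

The definable map $(a,\lambda,t)\mapsto(a,z(a,\lambda,t),t)$ is injective. By (O4), the preimage of the singular set of $F$ is nowhere dense. Together with (O2) and Lemma 1, this shows that for almost every $(a,\lambda)$ we have $\nabla_az\to\nabla\xi(a)$, and that for small $t$ the chain rule applies to the identity $F(a,z(a,\lambda,t),t)=\lambda$. It gives
$$\frac{\partial F}{\partial c}\,\frac{\partial z}{\partial\lambda}=1,\qquad\nabla_aF=-\frac{\partial F}{\partial c}\,\nabla_az .$$
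Thus $(-\nabla_az,1)$ is a multiple of $\nabla_bF$, and it belongs to $C_K(r)$ by (ii). Using (3) and letting $t\to+0$, we obtain
$$1\le\varepsilon(r)\|\nabla\xi(a)\|$$
for almost all $a\in B$, hence for all $a\in B$. Neither $B$ nor $\xi$ depends on $r$. Letting $r\to+0$ gives a contradiction.

$3^0$) Let $k\ge1$. Put $T_0=Df$ and $T_{j+1}=\overline{T_j}\setminus T_j$. The closure of a subset of $\mathbf R^k$ is expressed with $k+1$ additional nested quantifiers. Hence, for $j\le k$ and an open box $Q\subset\mathbf R^k$ with rational vertices, the statement "$T_j\cap Q\ne\emptyset$" is an ε–δ derivative of type $(0,q+k(k+2))$.

There are countably many such statements. By $2^0$, for almost every $a$ none of them, evaluated at $f=f_{a,c}$, depends on $c$. For such $a$ the sets $\overline{T_0},\dots,\overline{T_k}$ do not depend on $c$. Finally, $Df_{a,c}$ is definable, so $T_{k+1}=\emptyset$ by (O4). The identities $T_j=\overline{T_j}\setminus T_{j+1}$ now show that $T_0$ does not depend on $c$. □

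## 3 Counterexamples for a second-order isolated local minimum

Let $X\subset\mathbf R^3$ be the open ball with centre $0$ and radius $\exp(-8)$. Fix $\sigma\in\{0,1\}$ and put
$$Q_0(x)=\sigma x_3+\|x\|^2,\qquad Q_1(x)=-\sigma x_3+\|x\|^2 .$$
We construct $C^1$ functions $f_0,f_1,\tilde f_1$ on $X$ with the following properties.

- **(A)** The origin is an isolated local minimizer of order two of $f_0$ subject to $f_1\le0$. It is feasible, but is not a local minimizer of $f_0$, subject to $\tilde f_1\le0$.
- **(B)** The differences $f_0-Q_0$, $f_1-Q_1$ and $\tilde f_1-Q_1$ are $O(\|x\|^2)$, and they are $o(t^2)$ along every arc $x(t)=td+O(t^2)$, $t\to+0$.

By (B), the second-order Dini and parabolic derivatives at $0$ exist and equal those of quadratic polynomials. If $\sigma=1$, both problems satisfy the linear independence constraint qualification, and the origin is a Karush–Kuhn–Tucker point with multiplier $1$.

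**Theorem 2** (One derivative, semialgebraic data) *For every ε–δ derivative $D$ on $\mathbf R^3$ and every $\alpha\in(0,1)$, there are semialgebraic functions $f_0,f_1,\tilde f_1\in C^{1,\alpha}(X)$ which satisfy* (A), (B) *and $Df_1=D\tilde f_1$.*

**Theorem 3** (All derivatives, log-Lipschitz gradients) *There are definable $C^1$ functions $f_0,f_1,\tilde f_1$ on $X$ which satisfy* (A) *and* (B), *whose gradients have modulus of continuity $O(\delta\ln(1/\delta))$, and for which*
$$Df_1=D\tilde f_1\quad\text{for every ε–δ derivative }D\text{ on }\mathbf R^3.$$

Both proofs use one construction, with two choices of its ingredients.

- **(I)** $U(t)=t^{1/M}$, $v(u)=u^K$, $h_a(u)=\sum_{j<K}a_ju^j$, where $K\ge2$ and $M>2K$ are integers.
- **(II)** $U(t)=1/\ln\ln(1/t)$, $v(u)=\exp(-1/(2u))$ with $v(0)=0$, $h_a(u)=\sum_{j\ge0}a_ju^j$, where $a$ is a bounded sequence.

Here $0<t<\exp(-8)$, so $U<1/2$ in case (II). The function $\omega(t)=v(U(t))$ equals $t^{K/M}$ in case (I) and $(\ln(1/t))^{-1/2}$ in case (II). Put $\chi(s)=(\max\{0,1-s^2\})^3$. For $x_1>0$ let
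$$\tau_a(x)=\frac{x_2/x_1-h_a(U(x_1))}{\omega(x_1)},\qquad\beta_{a,c}(x)=x_1^2\,\chi(\tau_a(x)-c),$$
and let $\beta_{a,c}(x)=0$ for $x_1\le0$. Thus $\beta_{a,c}$ is supported in a thin horn, and $c$ shifts the horn by a multiple of its width. Define
$$f_{a,c}=Q_1-\tfrac32\beta_{a,c},\qquad f_0=Q_0-\tfrac32\beta_{a,0},\qquad f_1=f_{a,2},\qquad\tilde f_1=f_{a,0}. \tag{5}$$

**Lemma 5** *The functions* (5) *are $C^1$. Their gradients have modulus of continuity $O(\delta^{1-2K/M})$ in case* (I) *and $O(\delta\ln(1/\delta))$ in case* (II). *If $0\le a_0\le1/2$ and $a_1>0$, then* (A) *and* (B) *hold.*

*Proof* $1^0$) Denote by $L$ various constants, which may depend on the parameters but not on $x$ or $t$. In both cases
$$|t^jU^{(j)}(t)|\le L,\qquad|t^j(1/\omega)^{(j)}(t)|\le L/\omega(t),\qquad j=1,2 .$$
Where $|\tau_a-c|\le1$ we have $|x_2|\le Lx_1$, and therefore $\|\nabla^j\tau_a\|\le Lx_1^{-j}/\omega(x_1)$ for $j=1,2$. On this set $x_1$ is comparable with $\varrho=\|(x_1,x_2)\|$, and $\omega(x_1)$ is comparable with $\omega(\varrho)$. It follows that $\beta_{a,c}$ is $C^2$ for $\varrho>0$, with
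$$\|\nabla\beta_{a,c}\|\le L\varrho/\omega(\varrho),\qquad\|\nabla^2\beta_{a,c}\|\le L/\omega(\varrho)^2 .$$
The first estimate and $0\le\beta_{a,c}\le x_1^2$ show that $\beta_{a,c}$ is $C^1$.

On a segment of length $\delta$ in the $(x_1,x_2)$-plane, the points with $\varrho<s$ fill a length at most $2s$. Since $\omega^{-2}$ decreases, the gradient varies along the segment by at most $2L\int_0^{\delta/2}\omega(s)^{-2}ds$. This gives the stated moduli.

$2^0$) We prove (B). The bound $O(\|x\|^2)$ is clear. Let $x=td+O(t^2)$. If $d_1\le0$, then $\beta_{a,c}(x)=O(t^4)$. If $d_1>0$, then $t=o(U(x_1))$, and so
$$x_2/x_1-h_a(U(x_1))=(d_2/d_1-a_0)-a_1U(x_1)+o(U(x_1)).$$
For small $t$ this is at least $a_1U(x_1)/2$ in absolute value. Since $\omega=o(U)$, we get $|\tau_a(x)|\to\infty$. Hence $\beta_{a,c}(x)=0$ for small $t$.

$3^0$) We prove (A). We have $\chi(s)\chi(s-2)=0$ for all $s$, so $\beta_{a,0}+\beta_{a,2}\le x_1^2$. If $f_1(x)\le0$, then
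$$f_0(x)\ge f_0(x)+f_1(x)\ge2\|x\|^2-\tfrac32x_1^2\ge\tfrac12\|x\|^2 .$$
On the other hand, at $x=(t,\,th_a(U(t)),\,0)$ we have $\tau_a(x)=0$. For small $t$ this gives
$$f_0(x)=\tilde f_1(x)=t^2\big(h_a(U(t))^2-\tfrac12\big)<0 .\qquad\square$$

Put $u(x)=U(x_1)$ for $x_1>0$ and $u(x)=0$ otherwise. Then $f_{a,c}(x)$ depends on the parameters only through $h_a(u(x))+cv(u(x))$. Joint continuity at $x_1=0$ follows from $0\le\beta_{a,c}\le x_1^2$. Hence in case (I) the functions $f_{a,c}$ form a semialgebraic family of length $K$. In case (II), for every $K$ and every fixed tail $(a_j)_{j\ge K}$, they form a family of length $K$ with parameters $(a_0,\dots,a_{K-1},c)$. This family is definable because the tail of $h_a$ is analytic on a neighbourhood of $[0,1/2]$.

*Proof of Theorem 2* Let $D$ have type $(k,q)$. Use case (I) with $K\ge\max\{2,2^{q+k(k+2)}\}$ and $M\ge2K/(1-\alpha)$. By Theorem 1 there is $a\in(0,1/2)^K$ with $Df_{a,2}=Df_{a,0}$. Apply Lemma 5. □

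*Proof of Theorem 3* We use case (II). Equip $\Omega=[0,1/2]^{\mathbf N}$ with the product of the uniform probability measures.

$1^0$) Fix an ε–δ derivative $D$ of type $(k,q)$. We prove that
$$\Omega_D=\{a\in\Omega\mid Df_{a,c}\ne Df_{a,0}\text{ for some }c\}$$
has measure zero.

Fix a small $\rho$. Consider the Borel subsets of the spaces $\Omega\times\mathbf R^l$ whose fibre over each $a\in\Omega$ is definable. This class is closed under Boolean operations. By (O1) and the Arsenin–Kunugui theorem, it is closed under projection along a real variable. It contains the sets of points $(a,c,w)$ defined by atomic formulas for $\psi_\rho f_{a,c}$, since $\psi_\rho(x)f_{a,c}(x)$ is continuous in $(a,c,x)$ and definable for fixed $a$. Therefore $\Omega_D$ is Borel.

Take $K=2^{q+k(k+2)}$. By Theorem 1, each section of $\Omega_D$ with a fixed tail $(a_j)_{j\ge K}$ has measure zero. Fubini's theorem proves the claim.

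$2^0$) We show that countably many derivatives determine all the others. Every formula has the form $\Psi(f,p,\eta)$, where $\Psi$ is one of the countably many formulas written without real constants, and $\eta$ is a tuple of real numbers substituted for some free variables. Put
$$D_\Psi f=\{(p,\eta)\mid\exists\rho'>0\ \forall\rho\in(0,\rho')\ \ \Psi(\psi_\rho f,p,\eta)\}.$$
An atomic formula for $\psi_\rho f$ is an atomic formula for $f$ with the extra variable $\rho$. Moreover, $D_\Psi f$ depends only on the germ of $f$ at $0$. So $D_\Psi$ is an ε–δ derivative. If $\Psi(f,p,\eta)$ defines an ε–δ derivative $D$ for a particular $\eta$, then by Definition 3
$$Df=\{p\mid(p,\eta)\in D_\Psi f\}\quad\text{for every }C^1\text{ function }f .$$

$3^0$) Choose $a\in\Omega$ with $a_1>0$ outside the countably many null sets $\Omega_{D_\Psi}$. By $2^0$, we have $Df_{a,2}=Df_{a,0}$ for every $D$. Lemma 5 completes the proof. □

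**Remark 1** Lipschitz gradients are impossible in Theorem 3. If $g$ is one of the differences in (B) and $g\in C^{1,1}$, then the functions $d\mapsto t^{-2}g(td)$ are uniformly Lipschitz on the unit ball. They converge to zero pointwise, hence uniformly. Then $f_0+\tilde f_1=2\|x\|^2+o(\|x\|^2)$, which contradicts (A).

**Remark 2** The case $\sigma=0$ is included for comparison with [11]. For a $C^1$ function with $\nabla f(0)\ne0$, the derivative $f''_-(0,d)$ equals $-\infty$, as one sees by taking $\langle\nabla f(0),d'-d\rangle<0$. For $\sigma=0$ the lower derivatives of our three functions are finite in every direction. The lower limits defining them are limits for all $d$ outside the half-plane $\{d_1>0,\ d_2=a_0d_1\}$. Thus the assumption in [11, Theorem 4] that the constraints are second-order Hadamard differentiable fails only on this half-plane. Even so, no ε–δ derivative distinguishes the two problems.

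## 4 The least quantifier depth for planar semialgebraic problems

Denote by $\mathcal P_N$ the class of semialgebraic $C^1$ functions $f$, defined near $0\in\mathbf R^2$, such that $f(0)=0$, $\nabla f(0)\ne0$, and $P(x,f(x))\equiv0$ for some nonzero polynomial $P$ of degree at most $N$.

**Theorem 4** (Lower bound) *Let $D$ be an ε–δ derivative of type $(k,q)$ on $\mathbf R^2$, and let $N\ge2^{q+k(k+2)+3}$. Then there are $f_0,f_1,\tilde f_1\in\mathcal P_N$ of class $C^{1,1/2}$, with $f_1$ and $\tilde f_1$ convex near $0$, which satisfy* (A) *and $Df_1=D\tilde f_1$.*

*Proof* Put $K=2^{q+k(k+2)}$ and
$$\gamma_{a,c}(t)=|t|^{3/2}\sum_{j=0}^{K-1}a_j|t|^{j/(2K)}+ct^2,\qquad f_{a,c}(x)=\gamma_{a,c}(x_1)-x_2 .$$
These $C^{1,1/2}$ functions form a family of length $K$ on the unit ball, with $u(x)=|x_1|^{1/(2K)}$ and $v(u)=u^K$.

The substitution $t=\pm s^{2K}$ parametrizes each half of the graph of $\gamma_{a,c}$ by polynomials of degree at most $4K$. So each half lies on an algebraic curve of degree at most $4K$. Hence $R(t,\gamma_{a,c}(t))\equiv0$ for a nonzero polynomial $R$ of degree at most $8K\le N$. Then $R(x_1,x_2+f_{a,c}(x))\equiv0$, and $\pm f_{a,c}\in\mathcal P_N$.

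By Theorem 1 there is $a$ with $a_0>0$ such that $Df_{a,1}=Df_{a,-1}$. Put
$$f_0=-f_{a,0},\qquad f_1=f_{a,1}=x_1^2-f_0,\qquad\tilde f_1=f_{a,-1}=-x_1^2-f_0 .$$
The constraints are convex near $0$, because $\gamma_{a,\pm1}$ is $C^1$ and has a positive second derivative for small $|t|\ne0$.

If $x$ is near $0$ and $f_1(x)\le0$, then $x_1^2\le f_0(x)\le1/2$ and $|x_2|\le f_0(x)+|x_1|$. Therefore $\|x\|^2\le4f_0(x)$. At the points $(t,\gamma_{a,-1}(t))$ we have $\tilde f_1=0$ and $f_0=-t^2$. This proves (A). □

For data in $\mathcal P_N$ all constraints are active at $0$. The Mangasarian–Fromovitz condition then means that there is $d$ with $\langle\nabla f_i(0),d\rangle<-1$ for $i=1,\dots,m$.

**Theorem 5** (Upper bound) *For every $N\ge1$ there is an ε–δ derivative $D_N$ of type $(2,\lceil\log_2N\rceil+6)$ on $\mathbf R^2$ with the following property. Let two problems* (P) *with data $f_i,g_i\in\mathcal P_N$ satisfy the Mangasarian–Fromovitz condition at $0$, and let $D_Nf_i=D_Ng_i$ for $i=0,\dots,m$. Then $0$ is an isolated local minimizer of order two either of both problems or of neither.*

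*Proof* $1^0$) Let $f\in\mathcal P_N$ and $\partial f/\partial x_2(0)\ne0$. Near $0$ the zero set of $f$ is the graph $x_2=\gamma_f(x_1)$ of a $C^1$ function. Since $f\ne0$ on a dense set near $0$, we may divide $P$ by a power of its last variable and assume that $P(\cdot,0)\not\equiv0$. Thus the graph lies on an algebraic curve of degree at most $N$. By Puiseux's theorem, each of the functions $\gamma_f(\pm t)$, for small $t$, is a convergent power series in $t^{1/l}$ for some $l\le N$. All its exponents are at least $1$.

$2^0$) Let $J\subset[1,2]$ be a set of at most $2N$ rational numbers with denominators at most $N$, and let $\mu\in J$. The Vandermonde system
$$\sum_{i=1}^{|J|}\lambda_i2^{i\nu}=\begin{cases}1,&\nu=\mu,\\0,&\nu\in J\setminus\{\mu\}\end{cases}$$
has a solution. If $J$ contains all exponents $\nu\le2$ of $\gamma_f(\pm t)$, then the coefficient of $t^\mu$ in this series is
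$$\lim_{t\to+0}t^{-\mu}\sum_{i=1}^{|J|}\lambda_i\gamma_f(\pm2^it). \tag{6}$$

For small $t$, the relation $z=\sum_{i\in I}\lambda_i\gamma_f(\pm2^it)$ is expressed by a formula $\Sigma_I(t,z)$, defined recursively by
$$\Sigma_{\{i\}}(t,z):\quad\exists y\ \big(f(\pm2^it,y)=0\ \wedge\ y^2\le t\ \wedge\ z=\lambda_iy\big),$$
$$\Sigma_{I'\cup I''}(t,z):\quad\exists z'\ \big(\Sigma_{I'}(t,z')\wedge\Sigma_{I''}(t,z-z')\big)\qquad(I'\cap I''=\emptyset).$$
Splitting the index sets into halves, we obtain a formula $\Sigma$ for the whole sum of depth at most $\lceil\log_2N\rceil+2$. The limit (6) equals $p$ if and only if
$$\forall\varepsilon>0\ \exists\delta>0\ \forall t\in(0,\delta)\ \exists z\ \big(\Sigma(t,z)\wedge|z-pt^\mu|\le\varepsilon t^\mu\big).$$
This formula has depth at most $\lceil\log_2N\rceil+6$. For any function $f$, its truth depends only on the germ of $f$ at $0$.

List these formulas for all $J$, $\mu$ and both signs, together with those obtained by interchanging the coordinates. Add the two formulas of depth $3$ which express $p=\lim_{t\to+0}f(t,0)/t$ and $p=\lim_{t\to+0}f(0,t)/t$. Denote the resulting finite list by $\Phi_1,\Phi_2,\dots$, and put
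$$D_Nf=\{(j,p)\mid\Phi_j(f,p)\}.$$
This set is defined by a finite disjunction, so $D_N$ has the stated type.

$3^0$) Let $f,g\in\mathcal P_N$ and $D_Nf=D_Ng$. Then $\nabla f(0)=\nabla g(0)$, and we may assume that the second component $\kappa$ of this vector is nonzero. For each sign, the series $\gamma_f(\pm t)$ and $\gamma_g(\pm t)$ together have at most $2N$ exponents in $[1,2]$. Taking $J$ to contain them, we get $\gamma_f(t)-\gamma_g(t)=o(t^2)$ from (6). By the mean-value theorem, $f(x)=(\kappa+o(1))(x_2-\gamma_f(x_1))$, and similarly for $g$. Hence
$$g(x)=(1+o(1))f(x)+o(\|x\|^2). \tag{7}$$

$4^0$) Under the Mangasarian–Fromovitz condition, $0$ is an isolated local minimizer of order two if and only if for some $C>0$
$$\max_{0\le i\le m}f_i(x)\ge C\|x\|^2\quad\text{near }0. \tag{8}$$
Indeed, (8) is sufficient, since at a nonzero feasible point the maximum must be attained at $i=0$. If (8) fails for every $C$, then there are nonzero points $x^j\to0$ with $\max_if_i(x^j)<\|x^j\|^2/j$. For large $j$ the points $y^j=x^j+\|x^j\|^2d/j$ are feasible, and $f_0(y^j)\le L\|y^j\|^2/j$ with a constant $L$. So $0$ is not an isolated local minimizer of order two.

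By (7), condition (8) holds with some $C>0$ for the functions $f_i$ if and only if it does so for the functions $g_i$. □

**Corollary 1** *Fix $k\ge2$. Let $q_k(N)$ be the least $q$ for which some ε–δ derivative of type $(k,q)$ has the property stated in Theorem 5. Then*
$$\log_2N-k(k+2)-3<q_k(N)<\log_2N+7 .$$

*Proof* The problems in Theorem 4 have one constraint with nonzero gradient, so they satisfy the Mangasarian–Fromovitz condition. This gives the left inequality. The right one follows from Theorem 5 after adding $k-2$ unused free variables. □

## References

1. Abelson, H.: Lower bounds on information transfer in distributed computations. J. ACM **27**, 384–392 (1980)
2. Benko, M., Mehlitz, P.: Why second-order sufficient conditions are, in a way, easy – or – revisiting calculus for second subderivatives. J. Convex Anal. **30**, 541–589 (2023)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
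4. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
5. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
7. Fournier, H.: Quantifier rank for parity of embedded finite models. Theoret. Comput. Sci. **295**, 153–169 (2003)
8. Gabrielov, A., Vorobjov, N.: Approximation of definable sets by compact families, and upper bounds on homotopy and homology. J. London Math. Soc. **80**, 35–54 (2009)
9. Ginchev, I., Ivanov, V.I.: Second-order optimality conditions for problems with $C^1$ data. J. Math. Anal. Appl. **340**, 646–657 (2008)
10. Hiriart-Urruty, J.-B., Strodiot, J.J., Nguyen, V.H.: Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim. **11**, 43–56 (1984)
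11. Ivanov, V.I.: Second-order optimality conditions for inequality constrained problems with locally Lipschitz data. Optim. Lett. **4**, 597–608 (2010)
12. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
13. Libkin, L.: Embedded finite models and constraint databases. In: Grädel, E., et al.: Finite Model Theory and Its Applications. Springer, Berlin (2007)
14. Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. arXiv:2511.02439 (2025)
15. Loi, T.L.: Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. **42**, 347–356 (1998)
16. Navarro, J., Sancho, J.B.: Peetre–Slovák's theorem revisited. arXiv:1411.7499 (2014)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. **24**, 1044–1049 (1986)
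19. Tuyen, N.V., Yao, J.-C., Wen, C.-F., Xiao, Y.-B.: On second-order sufficient optimality conditions for $C^1$ vector optimization problems. arXiv:1808.02202 (2018)
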